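# A Direct Sum Theorem for Mixed-Integer Programming Models of Generic Piecewise Linear Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Three textbook mixed-integer models of a separable piecewise linear cost are known to have linear programming relaxations that yield its lower convex envelope. We ask how small a model with this property can be. Suppose the cost has $n$ terms, with $d_1,\dots,d_n$ segments, and let $S=\sum_j\sqrt{d_j}$. If the costs at the breakpoints are generic, every mixed-integer linear model with $R$ constraints and $C$ variables satisfies $(R+n/2)(C+n/2)\ge S^2/e^2$, even if it treats the terms jointly and has a weak relaxation. Conversely, for arbitrary costs and all $R,C\ge\sum_j\lceil\log_2(d_j+1)\rceil$ with $RC\ge S^2$, a model with $O(R)$ constraints, besides sign restrictions, and $O(C)$ variables yields the envelope. For generic costs, the least size of such a model is therefore of order $S$.

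**Key words:** piecewise linear, integer programming, linear relaxation, formulation size

## 1 Introduction

Separable piecewise linear costs describe freight tariffs, capacity expansion and economies of scale in production. Croxton, Gendron and Magnanti [4] compared three mixed-integer programming (MIP) models of such costs: the incremental, multiple choice and convex combination models. They proved that each linear programming (LP) relaxation replaces the cost by its lower convex envelope. A model with this property is called *sharp*. For a term with $d$ segments, all three models use on the order of $d$ variables and $d$ constraints. The later logarithmic models [8][16][17] are also sharp. They need only $O(\log d)$ integer variables and constraints, apart from sign restrictions, but keep on the order of $d$ continuous variables. Vielma [15] gives lower bounds for a particular class of models, the embedding formulations. Our aim is to find the least size at which the conclusion of [4] holds, over all models of the entire separable cost.

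For one term, this question is close to that of representing a $d$-gon as the projection of a polytope with few facets. Fiorini, Rothvoß and Tiwary [5] showed that generic polygons need $\Omega(\sqrt d)$ facets, and Padrol [12] improved the constant. Shitov [14] showed that $O(d^{2/3})$ facets always suffice. The bound $O(\sqrt d)$ was obtained by Kwan, Sauermann and Zhao [9] for polygons inscribed in a circle, and by Black et al. [3] for all polygons when a difference of two linear programs is allowed.

With $n$ terms a new difficulty appears, because a model can share variables and constraints among the terms. Sharing does produce savings for some Cartesian products of polytopes, as Shitov and Liu have shown (see [10]), so lower bounds for single terms cannot simply be added. Counting coefficients, as in [5][12], shows that the number of constraints times the number of variables is at least of order $\sum_j d_j$ for generic costs. For models with at least $n$ constraints, we raise this to $(\sum_j\sqrt{d_j})^2$, which is $n$ times larger when the $d_j$ are equal. We also construct sharp models that match the bound up to constant factors, whenever both counts are at least $\sum_j\lceil\log_2(d_j+1)\rceil$.

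The problem we consider is

$$\text{minimize } g(\mathbf x)=\sum_{j=1}^n g_j(x_j)\quad\text{subject to }\mathbf x\in P, \tag{1}$$

for a polyhedron $P$. We use the notation of [4], and omit $j$ when discussing one term. The *load* $x$ ranges over $[0,b^d]$, with breakpoints $0=b^0<b^1<\dots<b^d$. The cost on segment $s$, between $b^{s-1}$ and $b^s$, is $c^sx+f^s$. Jumps are allowed. At a breakpoint shared by two segments the cost is the smaller of the two values, and $g(0)=0\le f^1$. We write $\widehat g$ for the lower convex envelope, and set

$$S=\sum_{j=1}^n\sqrt{d_j},\qquad \Lambda=\sum_{j=1}^n\lceil\log_2(d_j+1)\rceil .$$

Note that $n\le\Lambda\le 2S$.

Let $K$ be the field generated over the rationals by all the breakpoints. We call the costs *generic* if the numbers $h_{js}=g_j(b_j^s)$, for $1\le j\le n$ and $1\le s\le d_j$, are algebraically independent over $K$. For any fixed breakpoints, the vectors $h$ that fail this condition form a set of measure zero.

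Section 2 defines the class of models and presents our construction. Section 3 proves the two bounds, and then extends the lower bound to binary models of costs with large random integer values. Section 4 discusses the limits of the results.

## 2 Models for Piecewise Linear Costs

### 2.1 General Model

A *model* of $g$ is a finite system of linear equations and inequalities, with real coefficients, in the loads $\mathbf x$, a cost variable $t$, continuous variables $u$ and integer variables $z$. We require its solutions to have $\mathbf x$ in the box $\prod_j[0,b_j^{d_j}]$. For each such $\mathbf x$, the minimum of $t$ must exist and equal $g(\mathbf x)$. The model is *sharp* if this minimum becomes $\sum_j\widehat g_j(x_j)$ when integrality is dropped.

The number of *variables* includes $\mathbf x$, $t$, $u$ and $z$. The number of *constraints* excludes nonnegativity restrictions and the upper bounds on binary variables. The integer variables need not be bounded, and the model need not separate by term.

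### 2.2 Table Model

Consider one term. Regard the origin, with cost zero, as one more segment, and repeat the last segment until there are $2^L$ segments, where $L=\lceil\log_2(d+1)\rceil$. Choose $p=2^\kappa$ with $1\le\kappa\le L$. Arrange the segments in a table with rows $r\in\{0,1\}^{L-\kappa}$ and columns $k\in\{0,1\}^\kappa$. Let $(b^-_{rk},g^-_{rk})$ and $(b^+_{rk},g^+_{rk})$ be the load and cost at the two ends of the segment in position $(r,k)$.

Binary vectors $z'$ and $z''$ select the row and the column. The distance $\Delta_r(z')=\sum_i|z'_i-r_i|$ is an affine function on the unit cube. Let $M$ be at least $b^d$ and at least the largest difference between two endpoint costs. The constraints are:

$$\sum_k(\mu^k+\lambda^k)=1,\qquad z''=\sum_k(\mu^k+\lambda^k)\,k \tag{2}$$

$$\Big|x-\sum_k(\mu^kb^-_{rk}+\lambda^kb^+_{rk})\Big|\le M\Delta_r(z')\quad\text{for all } r \tag{3}$$

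$$t\ge\sum_k(\mu^kg^-_{rk}+\lambda^kg^+_{rk})-M\Delta_r(z')\quad\text{for all } r \tag{4}$$

$$0\le x\le b^d,\qquad \mu,\lambda\ge0,\qquad (z',z'')\in\{0,1\}^L. \tag{5}$$

When $z'$ and $z''$ are binary, (2) places all the weight on column $z''$. Constraints (3) and (4) for $r=z'$ then put $(x,t)$ on or above the selected segment, and those for the other rows hold automatically. Hence (2)–(5) is a model of the term. Each row follows the logarithmic convex combination model of [16]. Hrubeš and Talebanfard [7] use a similar split of the binary variables to describe subsets of the cube.

### 2.3 Envelope Inequalities

The table model need not be sharp, so we strengthen it. The function $\widehat g$ has at most $d$ linear pieces. Extend it to the right with steeper pieces until it has $q=(p+1)\lceil d/(p+1)\rceil$ of them. Let the vertices of its graph be $v_i=(\xi_i,\widehat g(\xi_i))$, with $\xi_0<\dots<\xi_q$. Piece $i$ joins $v_{i-1}$ to $v_i$ and has slope $\sigma_i$, where $\sigma_1<\dots<\sigma_q$. Its *slack* is the affine function

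$$\ell_i(x,t)=t-\widehat g(\xi_i)-\sigma_i(x-\xi_i).$$

Divide the pieces into consecutive *blocks* of $p+1$ pieces. Block $a$ has the $p$ interior vertices $v_{ak}=v_{(a-1)(p+1)+k}$, for $k=1,\dots,p$. Let $\ell_a^-$ and $\ell_a^+$ be the slacks of its first and last pieces. Let $\ell_a^0(x,t)$ be the signed height of $(x,t)$ above the line through its two end vertices.

We introduce $49p$ variables $\theta_{kc}\ge0$, for $1\le k\le p$ and $1\le c\le49$, which all the blocks share. For each block $a$ we add three inequalities:

$$\varphi(x,t)\ \ge\ \sum_{k=1}^p\omega_{ak}\,\varphi(v_{ak})\,\theta_{k,\chi(a,k)},\qquad\varphi\in\{\ell_a^-,\ell_a^+,\ell_a^0\}. \tag{6}$$

The weights $\omega_{ak}>0$ and the colors $\chi(a,k)\in\{1,\dots,49\}$ are chosen in the next section. The idea of sharing rescaled variables among blocks comes from the matrix factorizations of Shitov [14] and of Kwan, Sauermann and Zhao [9].

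## 3 Comparing the Models

The following result compares the strengthened table model with every other model.

**Proposition 1**

*(a) For arbitrary costs and any numbers $R,C\ge\Lambda$ with $RC\ge S^2$, there is a sharp model with at most $34R$ constraints and $157C$ variables. Its only integer variables are $\Lambda$ binary variables.*

*(b) If the costs are generic, every model with $R$ constraints and $C$ variables, sharp or not, satisfies*

$$\Big(R+\frac n2\Big)\Big(C+\frac n2\Big)\ \ge\ \frac{S^2}{e^2}. \tag{7}$$

We treat the table formulation first, and then an arbitrary formulation.

**Proof of Proposition 1: Table Formulation**

**1.** We begin with a fact about intervals. It adapts to the line an argument that [9] uses for arcs of a circle.

*Let $J_1,J_2,\dots$ be finitely many compact intervals of positive length with disjoint interiors, and let $\pi_a\in J_a$. We can color the intervals with seven colors and choose weights $w_a>0$ so that, whenever $a$ and $a'$ have the same color,*

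$$w_a|\xi-\pi_a|\ \ge\ w_{a'}|\xi-\pi_{a'}|\qquad\text{for all }\xi\in J_{a'}. \tag{8}$$

Process the intervals from longest to shortest. Suppose the current interval $J_a$ has length $\delta$. On each side of it, at most three earlier intervals lie at distance less than $3\delta$. Give $J_a$ a color that none of these has. If it is the first interval of that color, set $w_a=1$.

Otherwise, let $U(\xi)$ be the minimum of $w_{a'}|\xi-\pi_{a'}|$ over the earlier intervals of that color. Put $U_0=U(\pi_a)>0$ and $w_a=2U_0/(3\delta)$. Each of these earlier intervals has $|\pi_a-\pi_{a'}|\ge3\delta$. For $\xi\in J_a$ we thus have $|\xi-\pi_{a'}|\ge\frac23|\pi_a-\pi_{a'}|$, and so

$$U(\xi)\ge\tfrac23U_0\ge w_a|\xi-\pi_a|.$$

Next, an index $a'$ attaining the minimum $U_0$ has $w_{a'}\le U_0/(3\delta)$. If $\xi$ lies in an earlier interval of the same color, then $|\xi-\pi_a|\ge3\delta$, and so

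$$U(\xi)\le U_0+\frac{U_0}{3\delta}|\xi-\pi_a|\le w_a|\xi-\pi_a|.$$

These two inequalities show that (8) continues to hold when $J_a$ is added.

**2.** We apply this fact twice to find weights and colors such that

$$\omega_{ak}\,\ell^\pm_{a'}(v_{ak})\ \ge\ \omega_{a'k}\,\ell^\pm_{a'}(v_{a'k})\qquad\text{whenever }\chi(a,k)=\chi(a',k). \tag{9}$$

Fix $k$, and let $i_a=(a-1)(p+1)+k$ be the index of $v_{ak}$. Adding up the changes of slope between piece $i$ and this vertex gives

$$\ell_i(v_{ak})=\sum_{\min(i,i_a)\le m<\max(i,i_a)}(\sigma_{m+1}-\sigma_m)\,|\xi_m-\xi_{i_a}|.$$

Apply point 1 with $J_a$ the range of loads of block $a$, and $\pi_a=\xi_{i_a}$. Consider one color class, and let $U(\xi)$ be the minimum of $w_a|\xi-\pi_a|$ over the class. By (8), the index $a$ attains this minimum throughout $J_a$. Define the nondecreasing sequence

$$\Phi_i=\sum_{1\le m<i}(\sigma_{m+1}-\sigma_m)\,U(\xi_m),\qquad i=1,\dots,q.$$

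For every block $a$ of the class and every piece $i$,

$$w_a\,\ell_i(v_{ak})\ge|\Phi_i-\Phi_{i_a}|,\quad\text{with equality if piece $i$ lies in block $a$.} \tag{10}$$

Let $J'_a$ be the interval between the values of $\Phi$ at the first and last pieces of block $a$. These intervals have disjoint interiors, and $J'_a$ contains $\Phi_{i_a}$. They have positive length, because $p\ge2$ and $U$ vanishes on $J_a$ only at $\pi_a$. Apply point 1 to the intervals $J'_a$ of the class and the points $\Phi_{i_a}$. We obtain a second color and a second weight $w'_a$.

Let $\chi(a,k)$ be the pair of colors, and let $\omega_{ak}=w_aw'_a$. Suppose that $a$ and $a'$ have the same pair, and that $i$ is the first or last piece of block $a'$. Then (10) and (8) give

$$\omega_{ak}\ell_i(v_{ak})\ge w'_a|\Phi_i-\Phi_{i_a}|\ge w'_{a'}|\Phi_i-\Phi_{i_{a'}}|=\omega_{a'k}\ell_i(v_{a'k}),$$

which is (9).

**3.** We now show that, for $0\le x\le b^d$, system (6) has a solution $\theta\ge0$ if and only if $t\ge\widehat g(x)$.

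Suppose (6) holds, and consider a piece $i$ of block $a$. Let $E^-$ and $E^+$ be the left and right end vertices of the block, and let $O$ be the point where the lines of its first and last pieces meet. Then $\ell_a^0(O)<0$. The line of slope $\sigma_i$ through $O$ lies on or below the maximum of those two lines, and hence on or below piece $i$. Therefore $\ell_i(O)\le0$. Evaluating both sides at the affinely independent points $E^-,E^+,O$ shows that

$$\ell_i=\frac{\ell_i(E^-)}{\ell_a^+(E^-)}\,\ell_a^++\frac{\ell_i(E^+)}{\ell_a^-(E^+)}\,\ell_a^-+\frac{\ell_i(O)}{\ell_a^0(O)}\,\ell_a^0 .$$

All three coefficients are nonnegative, so (6) also holds with $\varphi=\ell_i$. Its right-hand side is then nonnegative. Thus $\ell_i(x,t)\ge0$ for every $i$, which means that $t\ge\widehat g(x)$.

For the converse, increasing $t$ preserves (6), so by convexity it suffices to consider the vertices of the graph. The functions $\ell_{a'}^\pm$ are nonnegative at every vertex. The function $\ell_{a'}^0$ is negative at the interior vertices of block $a'$ and nonnegative at all other vertices. Hence $\theta=0$ is feasible at the end vertices of the blocks.

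At $v_{ak}$, set $\theta_{k,\chi(a,k)}=1/\omega_{ak}$ and all other components to zero. The inequalities of block $a$ hold with equality. For a block $a'\ne a$, the three left-hand sides are nonnegative. If $\chi(a',k)\ne\chi(a,k)$, the right-hand sides are zero. If the colors agree, the right-hand side for $\ell_{a'}^0$ is negative, and the other two inequalities are (9).

**4.** Since $g\ge\widehat g$, point 3 shows that (2)–(6) is still a model of the term. Its LP relaxation implies $t\ge\widehat g(x)$. The projection of the relaxation on $(x,t)$ is convex and contains the graph of $g$, so it contains the graph of $\widehat g$ over $[0,b^d]$. The model is therefore sharp. It has $51p+L+2$ variables. Since $2^L\le2d$, it has at most $9d/p+L+5$ constraints.

Now let $\rho=C/S$, so that $S/\rho\le R$. For term $j$, let $p_j$ be the largest power of two not exceeding $\max\{2,\min\{\rho\sqrt{d_j},2^{L_j}\}\}$. Then

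$$p_j\le2+\rho\sqrt{d_j},\qquad d_j/p_j\le1+2\sqrt{d_j}/\rho.$$

Combine the $n$ models and add the equation $t=\sum_jt_j$. The result is sharp. It has at most $18R+15\Lambda+1\le34R$ constraints and at most $51C+105\Lambda+1\le157C$ variables. ■

Proposition 1 of [4] states that the incremental, multiple choice and convex combination models are sharp. We therefore obtain the following equivalence.

**Corollary 2** *For every polyhedron $P$, the LP relaxation of problem (1) has the same optimal value and the same optimal loads under the model (2)–(6) as under each of the three textbook models.*

**Proof of Proposition 1: Arbitrary Formulation**

We first differentiate the optimal cost with respect to the data. This yields bilinear forms in the primal and dual solutions that identify the breakpoint used by each term. We then show that such forms require many variables.

**1.** Put $w=(t,\mathbf x,u,z,1)$. Write every constraint, including the uncounted ones, as $A_rw\ge0$ or $A_rw=0$. Scale the rows so that each coefficient of $t$ is $0$ or $\pm1$.

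Let $\Omega=\prod_j\{1,\dots,d_j\}$. For each $\mathbf s\in\Omega$, choose a solution $w^{\mathbf s}$ with loads $x_j=b_j^{s_j}$ and with the minimum cost $t=\sum_jh_{js_j}$. This solution remains optimal in the linear program obtained by fixing $\mathbf x$ and $z$. By LP duality, there is a vector $y^{\mathbf s}$, supported on the rows that are tight at $w^{\mathbf s}$, such that $(y^{\mathbf s})^TA$ has entry $1$ in the column of $t$ and entries $0$ in the columns of $u$.

Let $F\subset\mathbb R$ be the field generated over $K$ by the $h_{ji}$ and the entries of $A$ and of all the $w^{\mathbf s}$. Since the costs are generic, the $h_{ji}$ belong to a transcendence basis of $F$ over $K$. In characteristic zero, derivations extend to algebraic extensions. Partial differentiation with respect to $h_{ji}$ therefore extends to a map $D_{ji}:F\to F$ that is additive, satisfies the product rule and vanishes on $K$. It takes $h_{ji}$ to $1$ and the other components of $h$ to $0$.

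Apply $D_{ji}$ to each tight equation $A_rw^{\mathbf s}=0$, multiply by $y_r^{\mathbf s}$, and sum:

$$(y^{\mathbf s})^T(D_{ji}A)\,w^{\mathbf s}+(y^{\mathbf s})^TA\,(D_{ji}w^{\mathbf s})=0 .$$

The loads, the integer variables and the constant $1$ lie in $K$, so their derivatives vanish. By the choice of $y^{\mathbf s}$, the second term thus equals $D_{ji}t$. This is $1$ if $s_j=i$, and $0$ otherwise.

The matrix $D_{ji}A$ is zero in the uncounted rows and in the column of $t$. Delete these rows and this column, together with the corresponding entries of $y^{\mathbf s}$ and $w^{\mathbf s}$. Then $B_{ji}(Y,W)=-Y^T(D_{ji}A)W$ is a bilinear form in $R$ variables $Y$ and $C$ variables $W$, and

$$B_{ji}(y^{\mathbf s},w^{\mathbf s})=\begin{cases}1&\text{if }s_j=i,\\0&\text{otherwise.}\end{cases} \tag{11}$$

**2.** Evaluation at $(y^{\mathbf s},w^{\mathbf s})$ turns every real polynomial in $(Y,W)$ into a function on $\Omega$. A monomial has *type* $(k,l)$ if it has degree $k$ in $Y$ and degree $l$ in $W$. For a nonempty set $X\subseteq\Omega$, let $H_X(k,l)$ be the dimension of the space of functions on $X$ spanned by the monomials of type $(k,l)$.

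Call a monomial *standard* for $X$ if, as a function on $X$, it is not in the span of the lexicographically smaller monomials of its type. This device goes back to Macaulay [11]. There are exactly $H_X(k,l)$ standard monomials of type $(k,l)$. Multiplication by a monomial preserves the lexicographic order, so every multiple of a nonstandard monomial is nonstandard. Equivalently, every divisor of a standard monomial is standard.

Fix $j$, and suppose that the sets $X_i=\{\mathbf s\in X:s_j=i\}$, for $i=1,\dots,d_j$, are all nonempty. By (11), multiplication by $B_{ji}$ preserves a function on $X_i$ and makes it zero on the rest of $X$. Consequently,

$$H_X(k+1,l+1)\ \ge\ \sum_{i=1}^{d_j}H_{X_i}(k,l). \tag{12}$$

**3.** Fix $\alpha,\beta>0$. For $\tau>0$, draw a random monomial as follows. Each variable has its own sequence of trials, and its exponent is the number of successes before the first failure. All trials are independent. A trial fails with probability $e^{-\tau\alpha}$ for a variable of $Y$, and with probability $e^{-\tau\beta}$ for a variable of $W$. The probability that the monomial is standard for $X$ is

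$$\Pi(X,\tau)=e^{-\tau(\alpha R+\beta C)}\sum_{k,l\ge0}H_X(k,l)\,(1-e^{-\tau\alpha})^k(1-e^{-\tau\beta})^l .$$

Since the monomial $1$ is standard,

$$e^{-\tau(\alpha R+\beta C)}\le\Pi(X,\tau)\le1. \tag{13}$$

For $\eta\ge0$ we have $1-e^{-\eta}=2e^{-\eta/2}\sinh(\eta/2)\ge\eta e^{-\eta/2}$. Together with (12), this gives

$$\Pi(X,\tau)\ \ge\ \tau^2\alpha\beta\,e^{-\tau(\alpha+\beta)/2}\sum_{i=1}^{d_j}\Pi(X_i,\tau). \tag{14}$$

We will use a different $\tau$ for each term, so we also need the inequality

$$\Pi(X,\gamma\tau)\le\Pi(X,\tau)^\gamma\qquad\text{for }\gamma\ge1. \tag{15}$$

It follows from an inequality of reliability theory due to Birnbaum, Esary and Marshall [2], whose proof we include. Consider an event that depends on finitely many independent trials and is preserved when a success becomes a failure. Let $Q$ be its probability. We claim that, if every failure probability is raised to the power $\gamma$, the probability of the event becomes at most $Q^\gamma$.

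We use induction on the number of trials. With no trials, $Q$ is $0$ or $1$. Otherwise, let the last trial fail with probability $\varepsilon$. Let $Q_0\ge Q_1$ be the original probabilities of the event given that this trial fails and succeeds, respectively. By induction, the new probability is at most

$$\varepsilon^\gamma Q_0^\gamma+(1-\varepsilon^\gamma)Q_1^\gamma\ \le\ \big(Q_1+\varepsilon(Q_0-Q_1)\big)^\gamma=Q^\gamma .$$

The displayed inequality is Minkowski's inequality in $L^\gamma$, applied to the sum of the constant $Q_1$ and $Q_0-Q_1$ times the indicator of an event of probability $\varepsilon^\gamma$. This proves the claim.

Now cap every exponent of the random monomial at $N$. The event that the capped monomial is standard depends on finitely many trials. It is preserved when a success becomes a failure, since divisors of standard monomials are standard. Applying the claim and letting $N\to\infty$ proves (15).

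**4.** Let $\psi(X,\tau)=\tau^{-1}\ln\Pi(X,\tau)$. By (15), this function is nonincreasing in $\tau$. Number the terms so that $d_1\le\dots\le d_n$, and put

$$\tau_j=\frac e{\sqrt{\alpha\beta d_j}},\qquad G_j=\frac2e\sqrt{\alpha\beta d_j}-\frac{\alpha+\beta}2 .$$

Then $\tau_1\ge\dots\ge\tau_n$. We show by induction on $j$ that every set $X$ obtained from $\Omega$ by fixing $s_{j+1},\dots,s_n$ satisfies

$$\psi(X,\tau)\ \ge\ -\alpha R-\beta C+G_1+\dots+G_j\qquad\text{for }0<\tau\le\tau_j. \tag{16}$$

For $j=0$, the inequality holds for every $\tau>0$ by (13). For $j\ge1$, split $X$ into the sets $X_i$ according to $s_j$. The induction hypothesis applies to each $X_i$ at $\tau=\tau_j$. Moreover,

$$d_j\,\tau_j^2\alpha\beta\,e^{-\tau_j(\alpha+\beta)/2}=e^{2-\tau_j(\alpha+\beta)/2}=e^{\tau_jG_j}.$$

Hence (14) gives (16) at $\tau=\tau_j$, and monotonicity gives it for smaller $\tau$.

Finally, take $j=n$. Since $\psi\le0$ by (13), we obtain

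$$\frac2e\sqrt{\alpha\beta}\;S\ \le\ \alpha\Big(R+\frac n2\Big)+\beta\Big(C+\frac n2\Big).$$

The choice $\alpha=1/(R+n/2)$ and $\beta=1/(C+n/2)$ yields (7). ■

Every model has $C\ge n$, so (7) implies $2(R+C)\ge R+C+n\ge2S/e$. Taking $R=C=2S$ in part (a) gives the other half of the next statement.

**Corollary 3** *For generic costs, the least number of variables plus constraints lies between $S/e$ and $382S$. This holds both for the class of all models and for the class of sharp models that treat each term separately.*

For $n$ generic terms with $d$ segments each, the least size is thus of order $n\sqrt d$. The textbook models have size of order $nd$, while counting coefficients and loads gives a lower bound only of order $\sqrt{nd}+n$.

The result also applies to linear programs without integer variables. The *extension complexity* of a polytope is the least number of facets of a polytope that maps affinely onto it.

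**Corollary 4** *Suppose the costs are generic, continuous and convex, with every $d_j\ge2$. Let $P_j$ be the convex hull of the graph of $g_j$. The extension complexity of $P_1\times\dots\times P_n$ is at least $2S/(3e)$ and at most $O(S)$.*

**Proof:** An extension with $N$ facets has dimension between $2n$ and $N-1$. Choose affine coordinates on it that include the $2n$ coordinates $(x_j,t_j)$, and add $t=\sum_jt_j$. This is a model with at most $N+1$ constraints and $N$ variables. Since $N\ge n+2$, both factors in (7) are at most $3N/2$, which gives the lower bound.

For the upper bound, describe each $P_j$ by (6) with $p$ of order $\sqrt{d_j}$, together with $\theta\ge0$, the bounds on the load, and the upper edge of the polygon. ■

Generic costs are irrational. Our last result shows that, for binary models, the lower bound also holds for most integer costs with polynomially many digits.

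**Proposition 5** *There is an absolute integer constant $c_0$ with the following property. Let $T=\sum_jd_j\ge2$ and $b_j^s=s$. Draw the $h_{js}$ independently and uniformly from $\{1,\dots,2^{T^{c_0}}\}$, and let each $g_j$ interpolate these values and $g_j(0)=0$ linearly. With probability at least $1-2^{-T}$, every model whose integer variables are all binary satisfies (7).*

**Proof:** A model that violates (7) has $R,C\le T^2$. Its *shape* specifies $R$ and $C$, which constraints are equations, and which variables are nonnegative or binary. There are $2^{O(T^2)}$ shapes that violate (7).

For one such shape, let $Z\subseteq\mathbb R^T$ be the set of vectors $h$ for which some system of that shape has minimum cost $g(\mathbf x)$ at every $\mathbf x\in\Omega$. The proof of Proposition 1(b) uses only these loads, so $Z$ contains no generic vector. Generic vectors are dense, so $Z$ has empty interior.

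A vector $h$ belongs to $Z$ exactly when there exists a matrix $A$ such that, for all $(\mathbf x,t,u,z)$ with $\mathbf x\in\Omega$, there exists $(u',z')$ for which:

- the point $(\mathbf x,g(\mathbf x),u',z')$ is feasible;
- if $(\mathbf x,t,u,z)$ is feasible, then $t\ge g(\mathbf x)$.

Membership in $\Omega$ and the binary restrictions are polynomial equations. By Lagrange interpolation, $g(\mathbf x)$ agrees on $\Omega$ with a polynomial in $(\mathbf x,h)$ of degree at most $T$.

We use quantifier elimination over the reals [1, Chapter 14] in the following form. A formula with three quantifier blocks, at most $v$ variables, and at most $v$ polynomials of degree at most $v$ is equivalent to a quantifier-free formula in which the number and degrees of the polynomials are at most $2^{v^{O(1)}}$. Here $v=T^{O(1)}$.

At each point of $Z$, some nonzero polynomial of the quantifier-free formula vanishes. Otherwise all signs would be constant near that point, and $Z$ would contain a neighborhood of it. Multiply the nonzero polynomials over all shapes. We obtain a nonzero polynomial of degree at most $2^{T^{O(1)}}$ that vanishes whenever a binary model violates (7).

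By the Schwartz–Zippel lemma [13], a nonzero polynomial of degree $\delta$ vanishes on at most a fraction $\delta/N$ of $\{1,\dots,N\}^T$. A sufficiently large $c_0$ completes the proof. ■

## 4 Conclusion

The envelope bound shared by the three textbook models can always be obtained from a model of size $O(\sum_j\sqrt{d_j})$. For generic costs this order is optimal. Neither modeling the terms jointly, nor using general integer variables, nor accepting a weaker relaxation saves more than a constant factor. Proposition 1 also determines, for generic costs and up to constant factors, the trade-off between variables and constraints once both counts are at least $\Lambda$.

These results count rows and columns, and we make no claim about solution times. The table model has dense rows and large constants, and we do not claim that the extreme points of its relaxation are integral. The lower bound does not cover costs with small integer values or costs that need only be approximated, and it does not hold in the form (7) by our argument when several terms repeat the same function.
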